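# Inverse Sampling on Strange Attractors: When Can a Generative Flow Be Inverted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data assimilation method DAISI encodes a forecast by running a generative flow backward. The flow targets the invariant measure of the dynamics. For dissipative chaotic systems this measure has no density, so it is unclear whether an inverse exists. We show that the question is governed by rectifiability. For every compactly supported target in $\mathbb R^d$, the flow can lose $d-n$ latent coordinates only where the $n$-dimensional density of the target exists and is positive. Where this density is also finite, it loses exactly $d-n$. Consequently, for a target that is absolutely continuous with respect to $\mathcal H^{d-1}$, the flow is almost everywhere invertible *if and only if* the target gives no mass to Lipschitz hypersurfaces. In particular, inverse sampling is well defined on the Lorenz attractor. The main tool is an energy identity that turns lost latent coordinates into a bound on a Jones square function.

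## 1 Introduction

A generative flow links physical states to Gaussian latent vectors. Andrae et al. (2026) use this link to build the filter DAISI. A flow $\Phi$ is trained to carry $\rho_0=\mathcal N(0,I)$ to the invariant measure $\mathbb P_\infty$ of the dynamics. Each forecast is sent to latent space by the backward flow $\Psi$, and is then regenerated under guidance from the new observation. Their analysis of the noise-free method rests on the identities
$$\Psi=\Phi^{-1},\qquad \Psi_\sharp\mathbb P_\infty=\rho_0 .$$

These identities are routine for sufficiently regular densities. However, the first system on which DAISI is tested is Lorenz '63, whose invariant measure lives on a set of zero volume. Two elementary examples point in opposite directions. If the target lies in a hyperplane, the flow contracts the normal coordinate to zero, and the latent cannot be recovered. If the target is the Cantor measure on the line, the flow is the quantile map, which is injective almost everywhere.

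Singularity is therefore not itself the obstruction. We ask which geometric property of an attractor decides whether a state determines its latent.

### 1.1 Contributions

We measure non-invertibility by the number $k(x)$ of latent coordinates lost at the state $x$, and obtain the following.

1. **An exact count.** Wherever the lower $n$-dimensional density of the target is finite, $k\le d-n$, with equality exactly on the $n$-rectifiable part (Theorem 3.1). No smoothness or doubling assumption is made.
2. **A sharp criterion.** If the lower $(d-1)$-dimensional density is finite, Lipschitz hypersurfaces are the only obstruction to invertibility (Corollary 3.2). For thinner targets, a square-function estimate gives a sufficient condition (Theorem 3.3).
3. **Well-posed inverse sampling.** The truncated backward flow converges to a Gaussian latent exactly when the flow is invertible (Proposition 3.4). This covers the Lorenz attractor.

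## 2 Preliminaries

Throughout, $P=\mathbb P_\infty$ is an arbitrary compactly supported probability measure on $\mathbb R^d$. Balls are closed, $r(B)$ is the radius of $B$, and $\lambda B$ is its concentric dilate. Proofs are in the appendices.

### 2.1 The Generative Flow

Let $X\sim P$ and $\xi\sim\rho_0$ be independent. As in DAISI, we use the interpolant $(1-t)\xi+tX$ (Albergo et al., 2025). Dividing by $t$ gives $X+\sigma\xi$, where $\sigma=(1-t)/t$. Write
$$m_\sigma(z)=\mathbb E[X\mid X+\sigma\xi=z],\qquad \Gamma_\sigma(z)=Dm_\sigma(z)=\sigma^{-2}\operatorname{Cov}(X\mid X+\sigma\xi=z).$$
In these variables, the generative ODE started from the latent $a$ is
$$\partial_\sigma\Phi_\sigma=\frac{\Phi_\sigma-m_\sigma(\Phi_\sigma)}{\sigma},\qquad \lim_{\sigma\to\infty}\frac{\Phi_\sigma(a)}{\sigma}=a. \tag{1}$$
For $\sigma>0$, the map $\Phi_\sigma$ is a Lipschitz diffeomorphism carrying $\rho_0$ to the law of $X+\sigma\xi$. We set $\Psi_\sigma=\Phi_\sigma^{-1}$. The following facts are elementary.

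**Lemma 2.1.**

(i) *The limit $\Phi=\Phi_0=\lim_{\sigma\to0}\Phi_\sigma$ exists almost everywhere, $\Phi_\sharp\rho_0=P$, and $\|\Phi_\sigma-\Phi_s\|_{L^2(\rho_0)}\le\sqrt d\,|\sigma-s|$ for $\sigma,s\ge0$.*

(ii) *Let $v_\sigma=(\Phi_\sigma(a)-\Phi_\sigma(a'))/\sigma$, and let $\bar\Gamma_\sigma$ be the average of $\Gamma_\sigma$ over the segment joining the two states. Then*
$$-\sigma\partial_\sigma\tfrac12|v_\sigma|^2=v_\sigma^\top\bar\Gamma_\sigma v_\sigma\ge0. \tag{2}$$
*Thus $|v_\sigma|\ge|a-a'|$, and $|v_\sigma|$ is nondecreasing as $\sigma\downarrow0$.*

(iii) *Let $A^\sigma=\Psi_\sigma(X+\sigma\xi)$ and $A\sim\rho_0$. Then $(X,A^\sigma)$ converges in law to $(\Phi(A),A)$ as $\sigma\to0$.*

We call $\Phi$ *invertible* if some measurable $\Psi$ satisfies $\Psi\circ\Phi=\mathrm{id}$ almost everywhere.

### 2.2 Lost Coordinates

Let $\nu_x$ be the law of $A\sim\rho_0$ given $\Phi(A)=x$. Given $X=x$, draw $A_0,A_1,\dots$ independently from $\nu_x$, and put
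$$v^i_\sigma=\frac{\Phi_\sigma(A_i)-\Phi_\sigma(A_0)}{\sigma},\qquad G_{j,\sigma}=\big(\langle v^i_\sigma,v^l_\sigma\rangle\big)_{1\le i,l\le j}.$$
By Lemma 2.1, all rescaled pairwise distances are monotone and have second moment at most $4d$. By polarization, $G_j=\lim_{\sigma\to0}G_{j,\sigma}$ exists almost surely.

We define $k(x)$ as the largest $j$ for which $G_j$ is nonsingular with positive probability given $X=x$. We set $k(x)=0$ if there is no such $j$. Clearly $k(x)\le d$.

**Lemma 2.2.** *For $P$-almost every $x$, the measure $\nu_x$ is carried by a Lipschitz image of $\mathbb R^{k(x)}$. The flow is invertible if and only if $k=0$ almost everywhere.*

### 2.3 Densities and Flatness

For an integer $0\le n\le d-1$, let
$$\Theta^n(x,r)=P(B(x,r))/r^n,$$
and let $\mathcal R_n$ be the set where $\lim_{r\to0}\Theta^n(x,r)$ exists in $(0,\infty)$. Thus $\mathcal R_0$ is the set of atoms.

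A measure is *$n$-rectifiable* if it is carried by countably many $n$-dimensional Lipschitz graphs and is absolutely continuous with respect to $\mathcal H^n$. By Preiss's theorem, $P|_{\mathcal R_n}$ is the largest $n$-rectifiable part of $P$.

For a ball with $P(B)>0$, define
$$\Sigma(B)=\frac{\operatorname{Cov}(X\mid X\in B)}{r(B)^2},\qquad \beta_n(B)^2=\min_L\ \mathbb E\Big[\frac{\operatorname{dist}(X,L)^2}{r(B)^2}\ \Big|\ X\in B\Big].$$
The minimum is over affine $n$-planes, and $L_B$ denotes a minimizer. Equivalently, $\beta_n(B)^2$ is the sum of the $d-n$ smallest eigenvalues of $\Sigma(B)$.

Fix $q=10d$ and put $\bar P(B)=\sup_{\lambda\ge1}\lambda^{-q}P(\lambda B)$. We call $B$ *$N$-doubling* if $\bar P(B)\le NP(B)$.

Finally, let $\mathcal B$ consist of the balls of radius $2^{-i}$ centred on a fixed maximal $2^{-i}/10$-separated subset of $\mathbb R^d$, for all $i\in\mathbb Z$. Balls of equal radius have bounded overlap. Every $B(x,r)$ lies in some $B\in\mathcal B$ with $2r\le r(B)<4r$.

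## 3 Main Results

### 3.1 Does a state determine its latent?

**Theorem 3.1.** *Let $0\le n\le d-1$. For $P$-almost every $x$:*

(a) *If $k(x)\ge d-n$, then $\lim_{r\to0}\Theta^n(x,r)$ exists in $(0,\infty]$.*

(b) *If this limit exists in $(0,\infty)$, then $k(x)=d-n$.*

Suppose that $\liminf_{r\to0}\Theta^n(x,r)<\infty$. Then $k(x)\le d-n$, by part (a) with $n-1$ in place of $n$ (or trivially if $n=0$). Equality holds exactly on $\mathcal R_n$, up to null sets. The case $n=d-1$ gives the criterion for invertibility.

**Corollary 3.2.** *Assume that $\liminf_{r\to0}\Theta^{d-1}(x,r)<\infty$ for $P$-almost every $x$. This holds in particular if $P\ll\mathcal H^{d-1}$. Then $\Phi$ is invertible if and only if $P(S)=0$ for every Lipschitz hypersurface $S$.*

*Proof.* If $\Phi$ is not invertible, part (a) gives $P(\mathcal R_{d-1})>0$, so some Lipschitz hypersurface has positive mass. Conversely, suppose $P(S)>0$. Finiteness of the lower density gives $P|_S\ll\mathcal H^{d-1}|_S$ (Mattila, 1995, Theorem 2.12). Hence $P(\mathcal R_{d-1})>0$, and part (b) applies. $\square$

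By part (a), the flow is invertible whenever the $(d-1)$-density vanishes or fails to converge almost everywhere.

### 3.2 Lost coordinates force flatness

Two trajectories with the same endpoint stay within a bounded multiple of $\sigma$ of each other. By (2), their rescaled distance grows whenever the posterior has variance along the direction separating them. Only a finite amount of growth is available. The target must therefore be thin in that direction, in a square-summable way across scales.

**Theorem 3.3.** *Let $0\le n\le d-1$. For $P$-almost every $x$ with $k(x)\ge d-n$, and every $N$,*
$$\sum_{\substack{B\in\mathcal B:\ x\in B,\ r(B)\le1,\\ B\ N\text{-doubling}}}\left(\beta_n(B)^2+\frac{\operatorname{dist}(x,L_B)^2}{r(B)^2}\right)<\infty. \tag{3}$$

The rectifiability theorem of Azzam and Tolsa (2015) needs control at all scales and a positive, finite upper density. Estimate (3) supplies neither. Appendix C closes this gap with a covering argument, which proves Theorem 3.1(a).

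Part (b) has a different difficulty. Near a Lipschitz graph, the deviations from flatness are square-summable over scales, but need not be summable. Appendix D uses conservation of mass to show that the resulting drift stays bounded.

### 3.3 Consequences for DAISI

The drift in (1) can be singular at $\sigma=0$. It is therefore natural to start inverse sampling at a small positive noise level and ask whether this cutoff can be removed.

**Proposition 3.4.** *If $\Phi$ has an inverse $\Psi$, then for every $K<\infty$,*
$$\sup_{|u|\le K}|\Psi_\sigma(X+\sigma u)-\Psi(X)|\to0\quad\text{in probability as }\sigma\to0.$$
*If $\Phi$ is not invertible, then $\Psi_\sigma(X)$ does not converge in probability to any standard Gaussian vector.*

The convergence also holds for every forecast law $\hat\pi\ll P$, which is the assumption made in Section 3.1 of Andrae et al.

A positive bounded likelihood gives a posterior $P^y$ equivalent to $P$. If $P$ satisfies the hypothesis and the criterion of Corollary 3.2, then so does $P^y$, and the guided flow $\Phi^y$ is invertible too. The analysis map $\Phi^y\circ\Psi$ is then a bijection modulo null sets that carries $P$ to $P^y$. Hence their noise-free identity
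$$\mathrm{KL}\big((\Phi^y\circ\Psi)_\sharp\hat\pi\,\|\,P^y\big)=\mathrm{KL}(\hat\pi\,\|\,P)$$
holds without a Lebesgue density.

### 3.4 Related Works

Inverse sampling for filtering is due to Andrae et al. (2026), and was extended to time windows by Wikingsson et al. (2026). Up to reparametrization, (1) is the heat flow map of Kim and Milman (2012). The monotonicity in (2) restates the familiar bound $\nabla^2\log p_\sigma\succeq-\sigma^{-2}I$ for the density of $X+\sigma\xi$.

For singular targets, Wan et al. (2025) prove convergence of trajectories at the terminal time under assumptions that cover submanifolds. Cont (2026b) shows that, for data on a sphere, no regular Lagrangian flow in the ambient space starts from zero noise. The invertibility results of Cont (2026a) and Pham et al. (2026, Lemma B.1) assume regularity of the drift. Our criterion concerns only the target, is both necessary and sufficient, and gives invertibility for singular measures.

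Corollary 3.2 resembles the conditions of McCann (1995) and Gigli (2011) for optimal transport, which also exclude mass on hypersurfaces. Those arguments use a convex potential. The flow map is generally not the gradient of a convex function (Lavenant and Santambrogio, 2022).

The $\beta$-numbers originate with Jones (1990). We use the theorems of Preiss (1987), Tolsa (2015), and Azzam and Tolsa (2015). We also use the discrete Reifenberg theorem of Edelen et al. (2016), which extends Naber and Valtorta (2017). Stopping at high and low density is a standard device in this literature; see, for example, Léger (1999).

## 4 Examples

### 4.1 Lorenz '63 and Planar Attractors

If the local dimension of $P$ exceeds $d-1$ almost everywhere, then $\Theta^{d-1}\to0$, and $\Phi$ is invertible.

The Lorenz '63 attractor is singular hyperbolic (Tucker, 2002). Its physical measure has local dimension $2+\lambda_+/|\lambda_-|>2$, where $\lambda_\pm$ are the nonzero Lyapunov exponents (Steinberger, 2000; Araújo et al., 2014). Numerically this is about $2.06$. Thus almost every state on the attractor determines all three coordinates of its latent.

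The same conclusion holds for every ergodic hyperbolic SRB measure of a $C^2$ planar diffeomorphism with compact support. Its dimension is $1+\lambda_+/|\lambda_-|>1$ (Young, 1982).

### 4.2 The Critical Dimension

Let $P$ be normalized length on a compact planar set of positive finite length. By Theorem 3.1, the flow loses one coordinate on the rectifiable part of the set, and none on the purely unrectifiable part. Dimension alone cannot distinguish these cases.

### 4.3 Thin Fractals

Let $P$ be a self-similar measure for finitely many contracting similarities, and suppose it is not carried by a hyperplane. Then $\Phi$ is invertible, however small the dimension of $P$.

To see this, take a small ball $B$ and split $P$ into similar copies with diameters between $c\,r(B)$ and $r(B)/2$. The copies meeting $\frac12B$ lie in $B$, and each has mean squared distance at least $c'r(B)^2$ from every hyperplane. Hence $\beta_{d-1}(B)^2\ge c'P(\frac12B)/P(B)$.

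At almost every $x$ we have $P(B(x,r))/r^q\to\infty$, so there are arbitrarily small $2$-doubling balls $B(x,r)$. For each, take $B\in\mathcal B$ with $4r\le r(B)<8r$ and $B(x,r)\subset\frac12B$. These balls are $N$-doubling for a fixed $N$, and their $\beta$-numbers are bounded below. The sum (3) diverges, so $k(x)=0$.

## 5 Conclusions

A generative flow can be inverted on a set of zero volume. For targets of finite lower $n$-density, it loses at most $d-n$ latent coordinates, and it loses that many exactly on the rectifiable part. This gives a sharp criterion for the identities underlying noise-free DAISI, and justifies them for Lorenz '63.

## 6 Limitations & Future Work

When $\Theta^{d-1}(x,r)\to\infty$, both behaviours occur, and Theorem 3.3 gives only a sufficient condition for invertibility. This case includes low-dimensional attractors in large state spaces. We do not have an exact formula for $k$ there, apart from the rectifiable parts.

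Our results concern the exact drift with no sampler noise. They also give no rate in Proposition 3.4, and convergence may be slow when the dimension barely exceeds $d-1$. Extensions to learned drifts and to the stochastic sampler remain open.

## A Background and Details on the Flow

### A.1 Results from geometric measure theory

We use the covering and differentiation theorems of Vitali and Besicovitch (Mattila, 1995, Chapter 2). In particular, $P(B(x,r)\setminus E)=o(P(B(x,r)))$ at almost every point of a Borel set $E$.

For a finite measure $\mu$ and $1\le n\le d-1$, set
$$\hat\beta_\mu(x,r)^2=\inf_L\ r^{-n-2}\int_{B(x,r)}\operatorname{dist}(y,L)^2\,\mu(\mathrm dy),$$
with the infimum over affine $n$-planes. We cite three further results.

**(R1)** (Preiss, 1987; Mattila, 1995, Chapters 16–17.) The measure $\mu$ is $n$-rectifiable if and only if $\lim_{r\to0}\mu(B(x,r))/r^n$ exists in $(0,\infty)$ almost everywhere. In that case, at almost every $x$, the measures $r^{-n}\mu(x+r\,\cdot)$ converge vaguely to a positive multiple of $\mathcal H^n$ on an $n$-dimensional subspace.

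**(R2)** (Tolsa, 2015; Azzam and Tolsa, 2015.) Suppose $0<\limsup_{r\to0}\mu(B(x,r))/r^n<\infty$ almost everywhere. Then $\mu$ is $n$-rectifiable if and only if $\int_0^1\hat\beta_\mu(x,r)^2\,\mathrm dr/r<\infty$ almost everywhere.

**(R3)** (Edelen et al., 2016, Theorem 2.20(U), rescaled.) Let $B(x_i,r_i)$ be disjoint balls inside an open ball of radius $s$, and let $\mu=\sum r_i^n\delta_{x_i}$. For every $M>0$,
$$\mu(\mathbb R^d)\le C_d(1+M)s^n+\mu\Big\{x_i:\int_{r_i}^{2s}\hat\beta_\mu(x_i,r)^2\frac{\mathrm dr}r>M\Big\}.$$

### A.2 Proof of Lemma 2.1

As a function of $\lambda=1/\sigma\in[0,\infty)$, the vector $z=\Phi_\sigma/\sigma$ solves
$$\frac{\mathrm dz}{\mathrm d\lambda}=\frac{\int y\,e^{\lambda z\cdot y-\lambda^2|y|^2/2}P(\mathrm dy)}{\int e^{\lambda z\cdot y-\lambda^2|y|^2/2}P(\mathrm dy)}=m_\sigma(\sigma z).$$
The field is smooth and bounded, and it is globally Lipschitz in $z$ for bounded $\lambda$. Hence the flow consists of Lipschitz diffeomorphisms, whose marginals are those of the interpolant. Subtracting two solutions gives $-\sigma\partial_\sigma v_\sigma=\bar\Gamma_\sigma v_\sigma$, which proves (ii).

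The velocity in (1) is $h_\sigma(\Phi_\sigma)$, where $h_\sigma(z)=\mathbb E[\xi\mid X+\sigma\xi=z]$. Its $L^2(\rho_0)$ norm is at most $\sqrt d$. Almost every trajectory therefore has finite length on $(0,1]$, and (i) follows.

Finally, $A^\sigma\sim\rho_0$, and (i) gives $\|\Phi(A^\sigma)-X\|_2\le2\sqrt d\,\sigma$. This proves (iii). $\square$

### A.3 Proof of Lemma 2.2

We have $G_1\ge|A_1-A_0|^2$, and $G_1=0$ when $A_1=A_0$. Thus $k(x)=0$ exactly when $\nu_x$ is a point mass. This proves the second claim.

Let $k=k(x)\ge1$. By Fubini's theorem, we can fix $a_0,\dots,a_k$ such that $G_k$ is nonsingular, while appending $\nu_x$-almost any $a$ gives a finite, singular $G_{k+1}$. Put
$$v_\sigma(a)=\frac{\Phi_\sigma(a)-\Phi_\sigma(a_0)}{\sigma},\qquad c(a)=G_k^{-1}\lim_{\sigma\to0}\big(\langle v^i_\sigma,v_\sigma(a)\rangle\big)_{i\le k}.$$
Then $|v_\sigma(a)-\sum_ic_i(a)v^i_\sigma|^2$ tends to the Schur complement of $G_k$ in $G_{k+1}$, which is zero. Consequently,
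$$|a-a'|\le\lim_{\sigma\to0}|v_\sigma(a)-v_\sigma(a')|=|G_k^{1/2}(c(a)-c(a'))|.$$
So $a$ is a Lipschitz function of $c(a)$ on a set of full measure, and this function extends to $\mathbb R^k$. $\square$

### A.4 Proof of Proposition 3.4

Suppose $\Psi$ exists. By Lemma 2.1(iii), $(X,A^\sigma)$ converges in law to $(X,\Psi(X))$. Approximating $\Psi$ by continuous maps through Lusin's theorem gives $A^\sigma\to\Psi(X)$ in probability.

The map $u\mapsto\Psi_\sigma(X+\sigma u)$ is $1$-Lipschitz. For fixed $u$ and $\eta>0$, independence gives
$$\Pr\big(|\Psi_\sigma(X+\sigma u)-\Psi(X)|>2\eta\big)\Pr(|\xi-u|\le\eta)\le\Pr\big(|A^\sigma-\Psi(X)|>\eta\big)\to0.$$
A finite net gives uniformity over $|u|\le K$.

Conversely, suppose $\Psi_\sigma(X)\to A\sim\rho_0$ in probability. For $\sigma\le s$, Lemma 2.1 gives
$$|\Phi_s\Psi_\sigma(X)-\Phi_s(A^\sigma)|\le s|\xi|,\qquad\|\Phi_s(A^\sigma)-X\|_2\le\sqrt d\,s.$$
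By Fatou's lemma, $\|\Phi_s(A)-X\|_2\le2\sqrt d\,s$. Hence $\Phi(A)=X$. Since $A$ is a function of $X$, the flow is invertible. $\square$

## B The Square-Function Estimate

We first show that most trajectories ending in a doubling ball are already near it at the corresponding noise level.

**Lemma B.1.** *Let $B$ be $N$-doubling with radius $r$. For $\sigma\le2r$, $K\ge2$ and $A\sim\rho_0$,*
$$\Pr\big(\Phi(A)\in B,\ \Phi_\sigma(A)\notin KB\big)\le C_dNK^{-1}P(B).$$

*Proof.* On this event, the path $(\Phi_s(A))_{0\le s\le\sigma}$ has length at least $(K-1)r$ inside $KB$. Its velocity is $h_s(\Phi_s(A))$, and $\Phi_s(A)$ has the law of $X+s\xi$. By the inequalities of Markov and Jensen with exponent $q+1$, the probability is at most
$$\Big(\frac2{K-1}\Big)^{q+1}\sup_{s\le2r}\mathbb E\big[|\xi|^{q+1}\mathbf 1_{KB}(X+s\xi)\big].$$
Given $\xi$, the indicator has expectation at most $P((K+2|\xi|)B)\le N(K+2|\xi|)^qP(B)$. The claim follows. $\square$

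**Proof of Theorem 3.3.** Put $j=d-n$ and use the variables of Section 2.2. Let
$$e_\sigma=\sum_{i=1}^j(v^i_\sigma)^\top\bar\Gamma^i_\sigma v^i_\sigma,$$
where $\bar\Gamma^i_\sigma$ is the average in (2) for the pair $A_i,A_0$. Integrating (2) gives
$$\mathbb E\int_0^\infty e_\sigma\frac{\mathrm d\sigma}\sigma\le2jd. \tag{4}$$

Fix an integer $N$ and a rational $\delta>0$. Let $\mathcal G$ be the event that $G_{j,\sigma}\succeq\delta I$ for all $\sigma\le\delta$, and put $g(x)=\Pr(\mathcal G\mid X=x)$. Call $B\in\mathcal B$ *marked* if it is $N$-doubling, $r(B)\le\delta/2$, and $\int_Bg\,\mathrm dP\ge\delta P(B)$. Constants in this proof depend only on $d$, $N$ and $\delta$.

Let $B$ be marked and $\sigma\in[r(B),2r(B)]$. By Lemma B.1, there is a constant $K$ for which the event
$$\mathcal G\cap\{X\in B\}\cap\{\Phi_\sigma(A_i)\in KB\text{ for }0\le i\le j\} \tag{5}$$
has probability at least $\delta P(B)/2$.

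For $z\in KB$, doubling gives $\int e^{-|z-y|^2/2\sigma^2}P(\mathrm dy)\le CP(B)$, while the integrand is bounded below on $B$. The posterior at $z$ therefore dominates $cP(\,\cdot\mid B)$, and so $\Gamma_\sigma(z)\succeq c\,\Sigma(B)$.

On the event (5), all the segments lie in $KB$. Moreover, $\sum_iv^i_\sigma(v^i_\sigma)^\top$ dominates $\delta$ times an orthogonal projection of rank $j$. Hence $e_\sigma\ge c\beta_n(B)^2$ on this event, and
$$\mathbb E[e_\sigma\mathbf 1_B(X)]\ge c\,\beta_n(B)^2P(B).$$
Integrate over $\sigma\in[r(B),2r(B)]$ against $\mathrm d\sigma/\sigma$, and sum over marked balls. Bounded overlap and (4) give
$$\sum_{B\text{ marked}}\beta_n(B)^2P(B)<\infty.$$
Each of the two terms in (3) has $P$-integral $\beta_n(B)^2P(B)$ over $B$. The sum (3), restricted to marked balls, is therefore finite almost everywhere.

It remains to remove this restriction. If $k(x)\ge j$, then $g(x)>\delta$ for some rational $\delta$. Suppose also that $x$ is a Lebesgue point of this $g$. An $N$-doubling ball $B\ni x$ of radius $r$ satisfies $B\subset B(x,2r)\subset3B$, so
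$$\int_B|g-g(x)|\,\mathrm dP\le o(1)\,P(B(x,2r))\le o(1)\,3^qNP(B)\qquad(r\to0).$$
Thus all sufficiently small such balls are marked. Taking the union of countably many null sets completes the proof. $\square$

## C From Flatness to Densities

In this appendix we prove Theorem 3.1(a). Constants $C$ and $c$ depend only on $d$.

### C.1 A packing estimate

**Lemma C.1.** *There is $\delta_0=\delta_0(d)>0$ with the following property. Assign an $n$-plane $L'_B$ to each $B\in\mathcal B$. Let $B(x_i,r_i)$ be disjoint balls with $r_i\le R$ and with centres in a ball of radius $R$. If*
$$\sum_{B\in\mathcal B:\ x_i\in B,\ r_i\le r(B)\le24R}\frac{\operatorname{dist}(x_i,L'_B)^2}{r(B)^2}\le\delta_0\qquad\text{for every }i,$$
*then $\sum_ir_i^n\le CR^n$.*

*Proof.* Suppose first that $n=0$. Two centres at distance $t$ lie in a common $B\in\mathcal B$ with $2t\le r(B)<4t$. One of them is at distance at least $r(B)/8$ from the point $L'_B$. For $\delta_0<1/64$, there is therefore at most one ball.

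Let $n\ge1$. We may assume that the family is finite. Put $\mu=\sum r_i^n\delta_{x_i}$ and
$$S=\sup_{y,\ s\le R}\ s^{-n}\sum_{i:\ x_i\in B(y,s),\ r_i\le s}r_i^n<\infty.$$
The total mass of $\mu$ is at most $SR^n$. If $r\ge r_i$ and $x_l\in B(x_i,r)$, then disjointness gives $r_l\le r$. Hence $\mu(B(x_i,r))\le Sr^n$ for all $r\ge r_i$.

Choose $(y,s)$ attaining at least $S/2$, and let $\mu'$ be the corresponding part of $\mu$. Define
$$H(x,r)=\sum_{B\in\mathcal B:\ x\in B,\ 2r\le r(B)<4r}\frac{\operatorname{dist}(x,L'_B)^2}{r(B)^2}.$$
Testing with the plane of a ball of $\mathcal B$ that contains $B(x_i,r)$ gives
$$\hat\beta_{\mu'}(x_i,r)^2\le16r^{-n}\int_{B(x_i,r)}H(x,r)\,\mu'(\mathrm dx).$$
Exchanging the order of summation, with indices restricted to $\mu'$, we obtain
$$\sum_ir_i^n\int_{r_i}^{6s}\hat\beta_{\mu'}(x_i,r)^2\frac{\mathrm dr}r\le16S\sum_lr_l^n\int_{r_l}^{6s}H(x_l,r)\frac{\mathrm dr}r\le16S\delta_0\,\mu'(\mathbb R^d).$$

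Apply (R3) in the open ball of radius $3s$ about $y$, with $M=32S\delta_0$. By Markov's inequality, the exceptional set has at most half the mass of $\mu'$. Thus $S/4\le C(1+32S\delta_0)$, which bounds $S$ when $\delta_0$ is small. $\square$

### C.2 A regularized density

Write $\Theta=\Theta^n$ and $\theta(x,r)=\bar P(B(x,r))/r^n$, so that $\theta\ge\Theta$. For $\lambda\ge1$ and $|x-x'|\le r$, the definition of $\bar P$ gives
$$\lambda^{-n}\le\frac{\theta(x,\lambda r)}{\theta(x,r)}\le\lambda^q,\qquad\theta(x',r)\le2^q\theta(x,r). \tag{6}$$
In particular, $\theta$ is continuous in $r$. Splitting the supremum defining $\bar P$ at $\lambda$ also gives
$$\theta(x,r)\le\max\big\{r^{-n}P(B(x,\lambda r)),\ \lambda^{-9d}\theta(x,\lambda r)\big\}. \tag{7}$$

Consider the points at which (3) holds for every $N$. Let $E$ be the set of those where $\log\theta(x,r)$ stays bounded as $r\to0$, and let $F$ be the rest. We show that $\Theta$ has a limit in $(0,\infty)$ almost everywhere on $E$, and tends to infinity almost everywhere on $F$. By Theorem 3.3, this proves Theorem 3.1(a).

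Let $x\in E$. Using (7) with a large fixed $\lambda$ shows that $\Theta(x,r)$ is bounded above and away from zero for small $r$. If $n=0$, then $x$ is an atom and we are done.

Otherwise, take $B\in\mathcal B$ containing $B(x,r)$ with $2r\le r(B)<4r$. For small $r$, this ball is $N$-doubling with $N$ depending only on $x$, and $\hat\beta_P(x,r)\le C_x\beta_n(B)$. By (3), $\int_0^1\hat\beta_P(x,r)^2\,\mathrm dr/r<\infty$. Now (R2) shows that $P|_E$ is rectifiable, and (R1) gives the limit.

### C.3 A contracting cover of $F$

Let $\Lambda$ be a large power of two, chosen below in terms of $d$ alone. Put
$$\eta=\Lambda^{-4d},\qquad N=2^q\Lambda^n\eta^{-2}.$$
For $B\in\mathcal B$, choose $B^*\in\mathcal B$ of radius $\Lambda r(B)$ whose centre is within $\Lambda r(B)/10$ of the centre of $B$. Set $L'_B=L_{B^*}$, taking any plane if $P(B^*)=0$.

By (3) and bounded overlap, $F$ is a countable union of sets $F'$ of the following kind. For some $r_*>0$ and all $x\in F'$,
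$$\sum_{\substack{B\in\mathcal B:\ x\in B,\ r(B^*)\le r_*,\\ B^*\ N\text{-doubling}}}\frac{\operatorname{dist}(x,L'_B)^2}{r(B)^2}\le\delta_0. \tag{8}$$
Fix such an $F'$, which we may take inside the support of $P$. Give a ball $D=B(x_0,R)$ the weight
$$W(D)=\theta(x_0,R)^{1/2}R^n.$$
For $x_0\in F'$ and $R\le r_*$, we will cover $F'\cap D$ by smaller balls centred in $F'$, with total weight at most $W(D)/2$.

**Stopping radii.** Put $\theta_0=\theta(x_0,R)$. For $x\in F'\cap D$, let $r_x$ be the largest $r\le R$ with $\theta(x,r)/\theta_0\in\{\eta,\eta^{-1}\}$. For large $\Lambda$, this radius exists by (6) and the definition of $F$, and satisfies $r_x\le R/20$. The ratio stays in $[\eta,\eta^{-1}]$ on $[r_x,R]$.

By the Vitali covering lemma, choose disjoint balls $B(x_i,2r_i)$, where $r_i=r_{x_i}$, such that every $B(x,2r_x)$ meets one with $r_x\le2r_i$. The *children* of $D$ are the balls $B(x_i,10r_i)$. Their radii are at most $R/2$. Every $x\in F'\cap D$ belongs to a child of radius at least $r_x$.

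**High-density stops.** Suppose $\theta(x_i,r_i)=\theta_0/\eta$. By (7) with $\lambda=2$, we have $P(B(x_i,2r_i))\ge\theta_0r_i^n/\eta$. These balls are disjoint and lie in $2D$, whose mass is at most $2^q\theta_0R^n$. Therefore
$$\sum_{\text{high}}r_i^n\le2^q\eta R^n. \tag{9}$$

**All stops.** For $\Lambda>2^9$ we have $(\Lambda/2)^{-9d}\eta^{-1}<\eta$. Hence (7) with $\lambda=\Lambda/2$ gives
$$P(B(x,\Lambda r/2))\ge\eta\theta_0r^n\qquad\text{for }r_x\le r\le R/\Lambda. \tag{10}$$
Let $B\in\mathcal B$ contain $x$ and have radius $r$ in this range. Then $B^*\supset B(x,\Lambda r/2)$, and (6) gives $\bar P(B^*)\le2^q\eta^{-1}\theta_0(\Lambda r)^n$. So $B^*$ is $N$-doubling.

By (8), Lemma C.1 now applies at radius $R'=R/(24\Lambda)$ to the balls $B(x_i,r_i)$ with $r_i\le R'$. The ball $D$ is covered by $C\Lambda^d$ balls of radius $R'$. By disjointness, at most $C\Lambda^d$ of the radii $r_i$ exceed $R'$. Thus
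$$\sum_ir_i^n\le C\Lambda^dR^n. \tag{11}$$

Use (9) for the high-density stops and (11) for the others. Together with (6), this gives
$$\sum_{D'\text{ child of }D}W(D')\le C\big(\eta^{-1/2}\eta+\eta^{1/2}\Lambda^d\big)W(D)\le C\Lambda^{-d}W(D).$$
The constant $C$ does not depend on $\Lambda$. We fix $\Lambda$ so that $C\Lambda^{-d}\le\frac12$.

### C.4 The density tends to infinity on $F$

Start with a finite cover of $F'$ by balls of radius $r_*$ centred in $F'$, and iterate the construction. The total weight of generation $j$ is $O(2^{-j})$.

For a ball $D=B(x_0,R)$ of generation $j$, let $Z_D=\{x\in D:\Theta(x,R/2)\le j\}$. Covering $D$ by $C$ sets of diameter $R/2$ gives $P(Z_D)\le CjR^n$. We also have $P(Z_D)\le\theta(x_0,R)R^n$. Taking the geometric mean,
$$P(Z_D)\le C\sqrt j\,W(D).$$
By the Borel–Cantelli lemma, almost every $x$ lies in a set $Z_D$ for only finitely many generations.

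Take such an $x\in F'$. Follow a chain of balls $D_j\ni x$, with radii $R_j$, always choosing a child of radius at least $r_x$. Then $\Theta(x,R_j/2)>j$ for large $j$.

If $R_j/2\le s\le\Lambda R_j$, inclusion of balls gives $\Theta(x,s)\ge cj$. If $\Lambda R_{j+1}\le s\le R_j/2$, apply (10) in $D_j$ with $r=2s/\Lambda$. By (6), the value $\theta_0$ for $D_j$ is at least $c\,\Theta(x,R_j/2)$, so again $\Theta(x,s)\ge cj$.

These ranges cover all small $s$. Hence $\Theta(x,s)\to\infty$, which completes the proof of Theorem 3.1(a). $\square$

## D Rectifiable Targets

We now prove Theorem 3.1(b). At an atom, $\nu_x$ is absolutely continuous, so Lemma 2.2 gives $k(x)=d$.

Let $n\ge1$. On $\mathcal R_n$ we have $\Theta^{n-1}\to0$, so part (a) gives $k\le d-n$. It remains to prove that $k\ge d-n$.

### D.1 Typical points

By (R1), at almost every $x\in\mathcal R_n$ the measures $r^{-n}P(x+r\,\cdot)$ converge to a positive multiple of $\mathcal H^n$ on a subspace. Let $\Pi$ be the orthogonal projection onto it, and let $\Pi^\perp=I-\Pi$. We claim that almost every $x\in\mathcal R_n$ also satisfies
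$$\sum_{i\ge0}\beta_n(B(x,e^{-i}))^2<\infty. \tag{12}$$

Since $P$ need not itself be rectifiable, we first reduce to (R2). Let $G\subset\mathcal R_n$ be compact, with $P(B(x,r))\le Cr^n$ for $x\in G$ and $r>0$. Such sets exhaust $\mathcal R_n$ up to a null set.

Partition $\mathbb R^d\setminus G$ into Whitney cubes, each with diameter at most its distance to $G$. Move the mass of each cube uniformly onto an $n$-disc inside it. The resulting measure $P'$ is rectifiable, and each point $y$ has moved by at most $\operatorname{dist}(y,G)$. For $x\in G$,
$$\hat\beta_P(x,r)^2\le C\hat\beta_{P'}(x,2r)^2+2r^{-n-2}\int_{B(x,r)}\operatorname{dist}(y,G)^2P(\mathrm dy).$$
The first term is integrable against $\mathrm dr/r$ near zero for almost every $x$, by (R2). The second is integrable against $P|_G(\mathrm dx)\,\mathrm dr/r$, because
$$\int_G|x-y|^{-n-2}P(\mathrm dx)\le C\operatorname{dist}(y,G)^{-2}.$$
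Since $P(B(x,r))$ is comparable to $r^n$, comparing adjacent scales gives (12).

### D.2 The backward flow preserves normal distances

Fix such a point $x$. Put $\sigma=e^{-\tau}$ and $w=(\Phi_\sigma-x)/\sigma$. Equation (1) becomes
$$\dot w=b_\tau(w),\qquad b_\tau(w)=\frac{m_\sigma(x+\sigma w)-x}\sigma,\qquad Db_\tau(w)=\Gamma_\sigma(x+\sigma w). \tag{13}$$
Convergence of the rescaled measures, together with $P(B(x,r))\le Cr^n$, gives $b_\tau(w)\to\Pi w$ and $Db_\tau(w)\to\Pi$ locally uniformly.

**Lemma D.1.** *For every $K$ there is $\tau_*(x,K)$ such that $|b_\tau(w)-\Pi w|\le1$ for $|w|\le K$ and $\tau\ge\tau_*$, and such that the following holds. If two solutions of (13) stay in $B(0,K)$ on $[\tau_0,\tau_1]$, where $\tau_0\ge\tau_*$, then their difference $v$ satisfies*
$$|v_{\tau_0}|^2\ge|\Pi^\perp v_{\tau_1}|^2-\tfrac14|v_{\tau_1}|^2. \tag{14}$$

*Proof.* Only (14) needs proof. Constants may depend on $x$ and $K$.

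For $i\in\mathbb Z$, put $\Sigma_i=\Sigma(B(x,e^{-i}))$. Let $Q_i$ project onto eigenvectors for its $d-n$ smallest eigenvalues, and put $\alpha_i^2=\operatorname{tr}(Q_i\Sigma_i)\le1$. By (12), $\sum_{i\ge0}\alpha_i^2<\infty$. Also $\Sigma_i\to\Pi/(n+2)$, so $Q_i\to\Pi^\perp$.

For large $i$ and all $j\ge0$, we have
$$c(I-Q_i)\preceq\Sigma_i\preceq Ce^{j(n+2)}\Sigma_{i-j},$$
where the second inequality follows from inclusion of balls. Therefore
$$\|Q_i-Q_{i-j}\|_F^2=2\operatorname{tr}\big((I-Q_i)Q_{i-j}\big)\le Ce^{j(n+2)}\alpha_{i-j}^2 .$$
The same bound then holds for $\operatorname{tr}(Q_i\Sigma_{i-j})$, by the triangle inequality.

Let $\tau\in[i,i+1]$ and $|w|\le K$. The posterior at $x+\sigma w$ has $P$-density at most $C\sigma^{-n}e^{-|y-x|^2/4\sigma^2}$. Write its covariance as half the mean of $(y-y')(y-y')^\top$ over independent pairs. Group the pairs by the first ball $B(x,e^{j-i})$, $j\ge0$, that contains both points. Gaussian decay gives
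$$Db_\tau(w)\preceq C\sum_{j\ge0}e^{-j(n+3)}\Sigma_{i-j}.$$

Put $\omega_\tau^2=\sum_{j\ge0}e^{-j}\alpha_{i-j}^2$ for $\tau\in[i,i+1)$. Then $\int_0^\infty\omega_\tau^2\,\mathrm d\tau<\infty$. Join successive $Q_i$ by geodesics in the Grassmannian. The preceding estimates show that the resulting path of projections satisfies
$$\|\dot Q_\tau\|+\|Db_\tau(w)^{1/2}Q_\tau\|\le C\omega_\tau .$$

Now $\dot v=\bar\Gamma v$, where $\bar\Gamma$ is an average of $Db_\tau$ over a segment in $B(0,K)$. Since both $\bar\Gamma$ and $I-Q_\tau$ tend to $\Pi$, for large $\tau$ we have
$$|(I-Q_\tau)v|\le2|\bar\Gamma^{1/2}(I-Q_\tau)v|\le2|\bar\Gamma^{1/2}v|+C\omega_\tau|v|.$$
Differentiating $Q_\tau^2=Q_\tau$ gives $v^\top\dot Q_\tau v=2(Q_\tau v)^\top\dot Q_\tau(I-Q_\tau)v$. Consequently,
$$\Big|\frac{\mathrm d}{\mathrm d\tau}|Q_\tau v|^2\Big|\le C\omega_\tau|v|\,|\bar\Gamma^{1/2}v|+C\omega_\tau^2|v|^2 .$$

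By (2), $|v|\le|v_{\tau_1}|$ on $[\tau_0,\tau_1]$, and $\int_{\tau_0}^{\tau_1}|\bar\Gamma^{1/2}v|^2\,\mathrm d\tau\le\frac12|v_{\tau_1}|^2$. By Cauchy–Schwarz, $|Q_\tau v|^2$ changes by $o(1)|v_{\tau_1}|^2$ as $\tau_0\to\infty$, uniformly in $\tau_1$. Since $Q_\tau\to\Pi^\perp$, this proves (14). $\square$

### D.3 Backward trajectories stay bounded

Fix $\sigma_0=e^{-\tau_0}$. For $\tau\ge\tau_0$, let $(u^\tau_s)_{\tau_0\le s\le\tau}$ solve (13) with $u^\tau_\tau=0$. This is inverse sampling from the state $x$ itself:
$$u^\tau_{\tau_0}=\frac{\Phi_{\sigma_0}\Psi_\sigma(x)-x}{\sigma_0},\qquad\sigma=e^{-\tau}.$$

Let $E_N$ be the set of $x\in\mathcal R_n$ for which every ball centred at $x$ is $N$-doubling. These sets exhaust $\mathcal R_n$. We claim that for some constant $K_N$, all $R>K_N+1$ and all $\tau_0$,
$$P\Big\{x\in E_N:\sup_{\tau\ge\tau_0}|u^\tau_{\tau_0}|>R\Big\}\le\frac{C_d}{(R-K_N-1)^2}. \tag{15}$$

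Indeed, suppose $|u^\tau_{\tau_0}|>R$. Choose $K_N$ by Lemma B.1 so that at least half the mass of $\{\Phi(A)\in B(x,\sigma)\}$ satisfies $|\Phi_\sigma(A)-x|\le K_N\sigma$. For these latents, Lemma 2.1(ii) gives
$$|\Phi_{\sigma_0}(A)-\Phi_{\sigma_0}\Psi_\sigma(x)|\le K_N\sigma_0,$$
and hence $|\Phi_{\sigma_0}(A)-\Phi(A)|\ge(R-K_N-1)\sigma_0$. By Besicovitch's theorem, the set in (15) is covered by such balls $B(x,\sigma)$ with bounded overlap. Lemma 2.1(i) and Chebyshev's inequality now give (15).

Let $E'$ be the set of typical points of $E_N$ satisfying
$$\sup_{\tau\ge\tau_0}|u^\tau_{\tau_0}|\le R,\qquad\tau_*(x,3R+1)\le\tau_0 .$$
Choosing $N$, then $R$, and then $\tau_0$ large makes $P(\mathcal R_n\setminus E')$ arbitrarily small. For $x\in E'$, we claim that
$$|u^\tau_s|<3R\qquad\text{for all }\tau_0\le s\le\tau. \tag{16}$$

If not, let $\tau_1$ be the first time at which $\max_s|u^{\tau_1}_s|=3R$, and let the maximum occur at $s_1$. We have $\frac{\mathrm d}{\mathrm ds}\Pi u^{\tau_1}_s=\Pi u^{\tau_1}_s$ up to an error of norm at most one, and $u^{\tau_1}_{\tau_1}=0$. Integrating backward gives $|\Pi u^{\tau_1}_{s_1}|\le1$.

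Both $u^{\tau_1}$ and $u^{s_1}$ stay in $B(0,3R)$ on $[\tau_0,s_1]$, and they differ by at most $2R$ at $\tau_0$. By (14),
$$4R^2\ge9R^2-1-\tfrac94R^2,$$
which is false for $R\ge1$. This proves (16).

### D.4 Counting the lost coordinates

Let $x\in E'$, $\sigma\le\sigma_0$ and $|\zeta|\le1$. By Lemma 2.1(ii) and (16), the solution of (13) that equals $\zeta$ at time $\tau$ stays in $B(0,3R+1)$ on $[\tau_0,\tau]$.

By (14), the map $\zeta\mapsto\Phi_{\sigma_0}\Psi_\sigma(x+\sigma\zeta)$ multiplies distances by at least $\sigma_0/2$ on each slice of the unit ball parallel to $\ker\Pi$. Fubini's theorem then gives, for every open ball $V$ of radius $s$,
$$\Pr\big(|\xi|\le1,\ \Phi_{\sigma_0}\Psi_\sigma(x+\sigma\xi)\in V\big)\le C_d(s/\sigma_0)^{d-n}. \tag{17}$$

Let $\mathsf M_\sigma$ be the law of $(X,\Phi_{\sigma_0}(A^\sigma))$ restricted to the event $\{X\in E',\ |\xi|\le1\}$. Let $\mathsf M$ be a weak limit point as $\sigma\to0$. By Lemma 2.1(iii), $\mathsf M$ is dominated by the law of $(\Phi(A),\Phi_{\sigma_0}(A))$. Its first marginal is $\Pr(|\xi|\le1)\,P|_{E'}$.

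The portmanteau theorem and (17) give
$$\mathsf M(U\times V)\le C_d(s/\sigma_0)^{d-n}P(U)$$
for open sets $U$, and outer regularity extends this to Borel sets. Disintegrate $\mathsf M$ over $P$, and apply the bound to rational balls $V$. For almost every $x\in E'$, we obtain a nonzero measure $\kappa_x\le(\Phi_{\sigma_0})_\sharp\nu_x$ that gives mass at most $C(s/\sigma_0)^{d-n}$ to every ball of radius $s$.

Such a measure vanishes on $\mathcal H^{d-n}$-null sets. By Lemma 2.2, it is also carried by a Lipschitz image of $\mathbb R^{k(x)}$. Hence $k(x)\ge d-n$ almost everywhere on $E'$, and therefore on $\mathcal R_n$. This completes the proof of Theorem 3.1. $\square$
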